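# Sharp Limits on the Error-Tolerance of Softmax and Gap-Increasing Operators under Linear Least-Squares Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative value iteration (CVI) combines a gap-increasing operator with coefficient $\alpha$ and a softmax with inverse temperature $\beta$. Its performance bounds are stated in terms of the errors that CVI itself makes. We ask how far they can be turned into guarantees about a function class, when each update is an exact least-squares fit in a finite MDP with discount $\gamma$.

For state-action aggregation with a fixed, fully supported data distribution, and for every $\beta$, convergence is guaranteed if and only if $2\alpha+\gamma\le1$, and bounded errors if and only if $\alpha+\gamma\le1$. The counterexamples use lossless aggregations, on which fitted value iteration makes no error. For lossless aggregations and $2\alpha+\gamma\le1$, we find the exact worst-case asymptotic loss of advantage learning. As $\gamma\to1$ with $\alpha=\xi(1-\gamma)$, its worst-case loss tends to the fraction $1-(1-\xi)^{1/(1-\xi)}$ of the largest possible loss for $\xi\le1/2$, and then jumps from $3/4$ to $1$.

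For linear features and on-policy data from an irreducible chain, a small enough $\beta$ stabilizes CVI when $\alpha<(1+\sqrt{1-\gamma^2})/2$. Above this value, a two-state example has errors of order at least $1/\beta$.

## 1 INTRODUCTION

Value iteration (VI) can amplify update errors by the square of the horizon (Scherrer and Lesner (2012)). Kozuno, Uchibe and Doya (2019) introduced CVI to explain why soft value iteration (SVI), advantage learning (AL) and dynamic policy programming (DPP) often do better. Their bounds favor a large $\alpha$ together with a small $\beta$, and they interpret the gain as tolerance to function approximation error.

This compares algorithms at equal errors. A user, however, chooses a function class, and the errors then depend on the algorithm. For VI, classical results control them through the class alone (Gordon (1995); Tsitsiklis and Van Roy (1996); Munos and Szepesvári (2008)). For CVI, two questions remain. *(i) For which $\alpha$ can the bounds be improved into guarantees of that kind?* And *(ii) does a small $\beta$ keep the errors under control?*

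We answer both for linear least-squares fitting without sampling noise:

1. (Theorem 1) With state-action aggregation and fixed data, the exact conditions for guaranteed convergence and bounded errors are $2\alpha+\gamma\le1$ and $\alpha+\gamma\le1$. The softmax moves neither threshold.
2. (Theorem 2) On lossless aggregations with $2\alpha+\gamma\le1$, the worst-case loss of AL has a closed form.
3. (Corollary 3) In the long-horizon limit, the worst-case loss of AL on lossless aggregations jumps at the convergence threshold to the loss of the worst policy.
4. (Theorem 4) With on-policy data, an irreducible chain and any linear class, a small $\beta$ stabilizes CVI if $\alpha<\alpha^*:=(1+\sqrt{1-\gamma^2})/2$.
5. (Theorem 5) This fails for every $\alpha>\alpha^*$. From a suitable fixed initialization, on-policy DPP converges to the worst policy for all small $\beta$.

| Setting | Guarantee | Threshold on $\alpha$ | At $\gamma=0.99$ |
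|---|---|---|---|
| Aggregation, fixed data | Convergence | $(1-\gamma)/2$ | 0.005 |
| Aggregation, fixed data | Bounded errors | $1-\gamma$ | 0.01 |
| Linear class, on-policy data | Errors bounded as $\beta\to0$ | $\alpha^*$ | 0.571 |

Table 1: The three thresholds. At $\alpha=0$ all three guarantees hold.

## 2 REINFORCEMENT LEARNING

We use the notation of Kozuno et al. (2019). An MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ has finitely many states and actions, $|r|\le r_{max}$ and $\gamma\in(0,1)$. Put $\omega:=1/(1-\gamma)$ and $V_{max}:=\omega r_{max}$. We write $(\boldsymbol PV)(s,a):=\sum_{s'}P(s'|s,a)V(s')$ and $(\boldsymbol\pi Q)(s):=\sum_a\pi(a|s)Q(s,a)$. A function of the state is also regarded as a function on $\mathcal S\times\mathcal A$. The values of a policy are $Q^\pi$ and $V^\pi$, and the optimal ones are $Q^*$ and $V^*$.

### 2.1 Dynamic Programming

Let $(\boldsymbol m_\beta Q)(s):=\beta^{-1}\log\big(|\mathcal A|^{-1}\sum_ae^{\beta Q(s,a)}\big)$, and let $\boldsymbol m_\infty$ be the maximum over actions. For $\alpha\in[0,1]$ and $\beta\in(0,\infty]$, CVI iterates

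$$\boldsymbol F\Psi:=r+\gamma\boldsymbol P\boldsymbol m_\beta\Psi+\alpha(\Psi-\boldsymbol m_\beta\Psi).\tag{1}$$

Its policy is $\pi_k(a|s)\propto e^{\beta\Psi_k(s,a)}$, or any greedy policy when $\beta=\infty$. SVI, AL and DPP are the cases $\alpha=0$, $\beta=\infty$ and $\alpha=1$.

### 2.2 Approximate Dynamic Programming

Suppose that $\Psi_{k+1}=\boldsymbol F\Psi_k+\varepsilon_k$ with $\Psi_0=0$ and $\|\varepsilon_k\|_\infty\le\varepsilon$. Theorem 4 of Kozuno et al. (2019) has the form

$$\|Q^*-Q^{\pi_K}\|_\infty\le2\gamma V_{max}\Gamma_K+(1-\gamma)B_K+2\gamma\mathcal E_{\infty,K}+\sqrt2\gamma^2\omega V_{max}\sum_{k<K}\gamma^k\delta_{K-k}^{1/2}.\tag{2}$$

Here $\Gamma_K\to0$, the limit of the bias $B_K$ is proportional to $(1-\alpha)/\beta$, and $\mathcal E_{\infty,K}$ is a discounted sum of norms of averaged errors. The last term satisfies $4\beta\varepsilon\le\delta_k\le4\beta\omega(\varepsilon+r_{max})$. The bound thus needs bounded errors. To shrink its last term by lowering $\beta$, it also needs $\beta\varepsilon\to0$. We examine these two requirements, and our proofs do not use (2).

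We measure performance by

$$\mathcal L:=\limsup_{K\to\infty}\frac{\|Q^*-Q^{\pi_K}\|_\infty}{2\gamma V_{max}}.$$

No policy loses more than $2\gamma V_{max}$, so $\mathcal L\in[0,1]$.

## 3 FITTED CONSERVATIVE VI

### 3.1 Definition of Fitted CVI

Let $\mathcal F$ be a linear space of functions on $\mathcal S\times\mathcal A$. For a fully supported distribution $\nu$, let $\boldsymbol\Pi_\nu$ be the orthogonal projection onto $\mathcal F$ in $L^2(\nu)$. *Fitted CVI* is

$$\Psi_{k+1}:=\boldsymbol\Pi_{\nu_k}\boldsymbol F\Psi_k,\qquad\varepsilon_k:=\Psi_{k+1}-\boldsymbol F\Psi_k.\tag{3}$$

An *aggregation* is a partition of $\mathcal S\times\mathcal A$ into *cells*, with $\mathcal F$ the functions that are constant on each cell. An *instance* consists of an MDP, an aggregation and a fixed $\nu_k=\nu$, and is run from $\Psi_0=0$. It is *lossless* if pairs in the same cell have the same reward and transition law. It is *elementary* if it is lossless, $|\mathcal A|=2$ and $\nu$ is uniform.

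A familiar lossless aggregation is a table of afterstates, when the reward and the next-state law depend only on the afterstate (Sutton and Barto (2018)). For any lossless aggregation, $r+\gamma\boldsymbol PV\in\mathcal F$ for every $V$. Fitted VI and SVI are therefore exact, while fitted CVI has the error

$$\varepsilon_k=\alpha(I-\boldsymbol\Pi_{\nu_k})\boldsymbol m_\beta\Psi_k.\tag{4}$$

In *on-policy* fitted CVI, $\beta$ is finite and $\nu_k$ is the stationary state-action distribution of $\pi_k$. In this setting we always assume that the state chain under the uniform policy is irreducible. Then $\nu_k$ is unique, positive and smooth in $\Psi_k$.

### 3.2 Connection to Other Algorithms

For finite $\beta$, $\Psi_k-\boldsymbol m_\beta\Psi_k=\beta^{-1}\log(|\mathcal A|\pi_k)$. Hence (1) is, up to an additive constant, the unclipped target of Munchausen RL, whose usual setting is $\alpha=0.9$ (Vieillard et al. (2020b)).

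KL-regularized VI can also be implemented by fitting only targets of the form $r+\gamma\boldsymbol PV$ and accumulating the fitted weights (Kitamura et al. (2023)). That implementation is exact on lossless aggregations. Our lower bounds concern fitting the gap-increasing target itself.

## 4 THEORETICAL ANALYSIS

All proofs are in the Appendix. The phrase "sufficiently large $\beta$" always includes $\beta=\infty$.

### 4.1 $\alpha$ Decides Convergence and Boundedness under Aggregation

**Theorem 1.** *Fix $\gamma\in(0,1)$, $\alpha\in[0,1]$ and $\beta\in(0,\infty]$.*

*(a) $\Psi_k$ converges in every instance if and only if $2\alpha+\gamma\le1$.*

*(b) $\Psi_k$ and $\varepsilon_k$ are bounded in every instance if and only if $\alpha+\gamma\le1$. If $\alpha+\gamma>1$, both can grow geometrically.*

*The counterexamples are elementary. In (a), their reward scale may depend on $\beta$.*

Thus, for aggregations, the hypothesis of (2) holds automatically exactly when $\alpha\le1-\gamma$. This range offers little averaging. The moving average in (2) multiplies the standard deviation of independent noise by $\sqrt{(1-\alpha)/(1+\alpha)}$ in the limit, and this factor is at least $\gamma$ when $\alpha\le1-\gamma$.

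### 4.2 The Worst-Case Loss Jumps at the Convergence Threshold

For $\alpha+\gamma<1$, define

$$\Lambda(\alpha,\gamma):=\min_{\tau\in\{0,1,2,\dots\}}\left[1-(1-\alpha)^\tau+\frac{\alpha\gamma^\tau}{1-\alpha-\gamma}\right].\tag{5}$$

**Theorem 2.** *Fix $r_{max}>0$ and $\eta\in(0,1)$.*

*(a) If $2\alpha+\gamma\le1$, then for every $\beta$, every lossless instance satisfies*

$$\mathcal L\le\Lambda(\alpha,\gamma)+\frac{\log|\mathcal A|}{\beta r_{max}}.$$

*(b) If $\alpha+\gamma<1$, then for each sufficiently large $\beta$, some elementary instance has $\mathcal L\ge\Lambda(\alpha,\gamma)-\eta$.*

*(c) For every $\xi>1/2$ there is a constant $C_\xi$ with the following property. If $\alpha\ge\xi(1-\gamma)$, then for each sufficiently large $\beta$, some elementary instance has $\mathcal L\ge1-C_\xi(1-\gamma)$.*

*(d) If $\alpha+\gamma>1$, a single deterministic elementary instance has $\mathcal L\ge1-\eta$ for all $\beta\in(0,\infty]$.*

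**Corollary 3.** *Let $\mathcal L^*(\alpha,\gamma)$ be the supremum of $\mathcal L$ over lossless instances for $\beta=\infty$. It equals $\Lambda(\alpha,\gamma)$ if $2\alpha+\gamma\le1$, and $1$ if $\alpha+\gamma>1$. Moreover,*

$$\lim_{\gamma\to1}\mathcal L^*\big(\xi(1-\gamma),\gamma\big)=\begin{cases}1-(1-\xi)^{1/(1-\xi)},&0\le\xi\le1/2,\\1,&\xi>1/2.\end{cases}$$

Lossless classes have zero inherent Bellman error. Consequently, for no $\alpha>0$ can the errors in (2) be replaced by a multiple of the inherent Bellman error, as they can for VI. With a long horizon, $\alpha=0.1(1-\gamma)$ already costs AL about 11% of the largest possible loss in the worst case.

The two branches have different causes. Below the threshold, a cell is charged for its action gap at every state where it occurs, including states the optimal policy never visits. This inflates distant costs and produces a steady bias. Above the threshold, the same charge can sustain a fast oscillation. A costly self-loop then looks best at infinitely many iterations.

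### 4.3 A Small $\beta$ Stabilizes On-Policy Learning Only up to $\alpha^*$

The preceding examples use off-policy data, much of it at states that no transition enters. One might hope that on-policy data and a small $\beta$ remove the difficulty, especially as Kozuno et al. (2019) identify $\beta$ with a learning rate. Define

$$\kappa(\alpha,\gamma):=\max_{0\le\mu\le1}\big[\gamma\mu+\alpha(1-\mu^2)\big]=\begin{cases}\gamma,&\alpha\le\gamma/2,\\\alpha+\gamma^2/(4\alpha),&\alpha>\gamma/2.\end{cases}$$

Solving a quadratic shows that $\kappa<1$ for $\alpha<\alpha^*$ and $\kappa>1$ for $\alpha>\alpha^*$.

**Theorem 4.** *Consider on-policy fitted CVI with any linear class $\mathcal F$.*

*(a) If $\Psi^\circ\in\mathcal F$ and $\boldsymbol F\Psi^\circ=\Psi^\circ$, the Jacobian of (3) at $\Psi^\circ$ has spectral radius at most $\kappa(\alpha,\gamma)$. For every $\alpha$, $\gamma$ and finite $\beta$, no smaller bound holds, even for two-state MDPs with lossless aggregations.*

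*(b) Let $\alpha<\alpha^*$ and $\Psi_0\in\mathcal F$. There are $\beta_0>0$ and $B<\infty$, depending on the problem and on $\Psi_0$, such that for all $\beta\le\beta_0$ the iterates converge geometrically and $\|\Psi_k\|_\infty+\|\varepsilon_k\|_\infty\le B$ for all $k$.*

Part (b) makes no realizability assumption. Its range of $\alpha$ cannot be extended beyond $\alpha^*$.

**Theorem 5.** *Let $\alpha>\alpha^*$. There are a deterministic two-state MDP, a lossless aggregation and positive constants $c_0,C,\beta_0$ for which on-policy fitted CVI behaves as follows.*

*(a) From $\Psi_0=0$, $\liminf_k\|\varepsilon_k\|_\infty\ge c_0/\beta$ for every finite $\beta$.*

*(b) From one fixed $\Psi_0$ with $\|\Psi_0\|_\infty\le Cr_{max}$, for every $\beta\le\beta_0$ and all large $k$,*

$$V^{\pi_k}\le V^{\mathrm{uniform}}-c_0V_{max}.$$

*If $\alpha=1$, then $\pi_k$ converges to the worst policy and $\mathcal L=1$.*

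*The constants $c_0$, $C$ and $\beta_0r_{max}$ depend only on $\alpha$ and $\gamma$.*

**Remark 1.** To remove both the bias and the last term of (2), one needs $\beta\to0$ and $(1-\alpha)/\beta\to0$. This forces $\alpha>\alpha^*$. For each such $\alpha$, Theorem 5(a) gives an example with $\delta_k\ge4c_0$ for every $\beta$. Lowering $\beta$ then does not make the last term vanish.

## 5 RELATED RESEARCH

The closest lower bounds are Theorem 2 of Kozuno et al. (2019) and the example of Scherrer and Lesner (2012). Both choose the error sequence freely, whereas here regression determines it. Our costly self-loop is taken from the latter example, which adapts one of Bertsekas and Tsitsiklis (1996).

Vieillard et al. (2020a) obtained a bound linear in the horizon for KL-regularized VI, and noted that their analysis does not control the errors themselves. Kozuno et al. (2022) controlled them in tabular problems, and Kitamura et al. (2023) in linear MDPs, using the other implementation of Section 3.2. Least-squares fitting of a gap-increasing target goes back at least to Azar et al. (2012).

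For $\alpha=0$, convergence under aggregation is due to Gordon (1995) and Tsitsiklis and Van Roy (1996). Off-policy divergence is classical (Baird (1995)). Young and Sutton (2020) and Mehta and Meyn (2026) give further pathologies of control with function approximation. In our counterexamples the ordinary fitted update is exact, so the failure is due to $\alpha$ alone.

Theorem 4 uses the stationary-norm inequality of Tsitsiklis and Van Roy (1997). That smooth policies stabilize on-policy control is an idea of Perkins and Precup (2002). The closest result is that of van der Laan and Kallus (2026). For $\alpha=0$, they prove local contraction of soft fitted Q-iteration under occupancy weighting, and stability at high temperature, for more general classes than ours. We use the same linearization and identify the range of $\alpha$ in which it remains stable under stationary weighting.

Negative-feedback rings are a standard source of oscillation (Goodwin (1965)). The invariant-cone argument in Lemma 6 is standard in hyperbolic dynamics.

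## 6 CONCLUSION

A gap-increasing operator changes both how errors propagate and which errors a regression makes. We found sharp thresholds on $\alpha$ for the second effect, and the exact worst-case loss of AL on lossless aggregations in the convergent range. The large values of $\alpha$ favored by error-propagation bounds exceed all three thresholds. Guarantees for them need further assumptions or a different implementation.

We have not settled the on-policy case $\alpha=\alpha^*$. For fixed $\gamma$ and $(1-\gamma)/2<\alpha\le1-\gamma$, we give lower bounds on the worst-case loss but not its exact value. Clipped targets and nonlinear classes are outside our analysis.

## APPENDIX

## A The Update in Terms of Costs

Multiplying $r$ by $t>0$ and dividing $\beta$ by $t$ multiplies $\Psi_k$ by $t$ and preserves the policies. In Appendices A–D we therefore take $r_{max}=1/2$ and use costs $\ell:=1/2-r\in[0,1]$. The cost-to-go is $J^\pi:=V_{max}-V^\pi\in[0,\omega]$, and

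$$\frac{Q^*-Q^\pi}{2\gamma V_{max}}=(1-\gamma)\boldsymbol P(J^\pi-J^*).\tag{6}$$

Unmarked norms are maximum norms.

Put $x_k:=(1-\gamma^k)V_{max}-\Psi_k$, viewed as a vector indexed by cells, and $u_k:=-\boldsymbol m_\beta(-x_k)$. Let $W(s|c)$ be the $\nu$-probability of state $s$ given cell $c$. Then (3) becomes

$$x_{k+1}=G(x_k):=\ell+\gamma\boldsymbol Pu_k+\alpha(x_k-Wu_k),\qquad x_0=0.\tag{7}$$

If the aggregation is not lossless, $\ell$ and $\boldsymbol P$ in (7) denote $\nu$-averages over cells.

Let $b:=\beta^{-1}\log|\mathcal A|$, and let $\pi$ be the policy associated with $x$. The map $x\mapsto u$ is nonexpansive, and $u(s)$ is at most the mean of $x(s,\cdot)$. Also,

$$\min_ax(s,a)\le(\boldsymbol\pi x)(s)\le u(s)\le\min_ax(s,a)+b.\tag{8}$$

For finite $\beta$, the middle inequality holds because $u-\boldsymbol\pi x$ is $\beta^{-1}$ times the KL divergence of $\pi$ from the uniform policy.

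Every state in the support of $W(\cdot|c)$ has an action in $c$, so $x-Wu\ge-b$. Hence $\min x_{k+1}\ge\gamma\min x_k-\alpha b$, and

$$x_k\ge-\alpha\omega b,\qquad u_k\ge-\alpha\omega b.\tag{9}$$

## B Proofs of the Upper Bounds

### B.1 Sufficiency in Theorem 1

Suppose $\alpha+\gamma\le1$. Let $w:=\min\nu>0$ and $U_k:=\max_s\min_ax_k(s,a)$. Fix $s$, and let $c$ be the cell of an action minimizing $x_k(s,\cdot)$. Then $x_k(c)-u_k(s)\le0$ and $W(s|c)\ge w$. At any other state $s'$, (9) gives $x_k(c)-u_k(s')\le U_k+\alpha\omega b$, and the right side is nonnegative. Bounding $x_{k+1}(c)$ and maximizing over $s$ gives

$$U_{k+1}\le1+\gamma(U_k+b)+\alpha(1-w)(U_k+\alpha\omega b).$$

Since $\gamma+\alpha(1-w)<1$, $U_k$ is bounded, and so is $u_k$. As $\alpha<1$, (7) shows that $x_k$ is bounded. Hence $\Psi_k$ and $\varepsilon_k$ are bounded.

By (7), $G$ has Lipschitz constant at most $2\alpha+\gamma$. This proves convergence when $2\alpha+\gamma<1$.

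When $2\alpha+\gamma=1$, we have $\alpha\in(0,1)$ and $G=\alpha I+(1-\alpha)\tilde G$ with $\tilde G$ nonexpansive. We use the finite-dimensional case of the theorem of Ishikawa (1976): if $\tilde G$ is a nonexpansive self-map of a finite-dimensional normed space and $\alpha\in(0,1)$, every bounded orbit of $\alpha I+(1-\alpha)\tilde G$ converges. Boundedness was shown above. ∎

### B.2 Proof of Theorem 2(a)

Let $T$ be a random variable with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and put $Y:=(1-\alpha)^{-T-1}$. For any sequence $q_t\in[0,1]$ and $\lambda=(1-\alpha)^\tau$,

$$\begin{aligned}\min\{1,\mathbb E[Yq_T]\}-\mathbb Eq_T&\le1-\lambda+\mathbb E[(\lambda Y-1)q_T]\\&\le1-\lambda+\mathbb E(\lambda Y-1)_+\\&=1-(1-\alpha)^\tau+\frac{\alpha\gamma^\tau}{1-\alpha-\gamma}.\end{aligned}\tag{10}$$

The last line sums a geometric series over $T\ge\tau$. So the left side is at most $\Lambda$.

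Let $x$ be the limit of $x_k$, and let $\pi$ be a policy associated with $x$. It suffices to bound the loss of such a $\pi$. Indeed, $\pi_k\to\pi$ for finite $\beta$, and for $\beta=\infty$ every $\pi_k$ with $k$ large is greedy for $x$.

From (8) and $x=G(x)$ we get $u\ge\boldsymbol\pi\ell+\gamma\boldsymbol\pi\boldsymbol Pu-\alpha b$. Hence $J^\pi\le u+\alpha\omega b$.

Next let $\pi^*$ be optimal and $y:=\boldsymbol\pi^*x$, so that $u\le y+b$. The fixed-point equation and (9) give

$$(1-\alpha)y\le\boldsymbol\pi^*\ell+\gamma\boldsymbol\pi^*\boldsymbol Py+(\gamma+\alpha^2\omega)b.$$

Fix $s$, and let $q_t$ be the expected cost at time $t$ under $\pi^*$ from $s$. Then $J^*(s)=\omega\mathbb Eq_T$. Iterating the last inequality, which is possible because $\gamma<1-\alpha$, gives

$$J^\pi(s)\le\omega\mathbb E[Yq_T]+\Big(1+\alpha\omega+\frac{\gamma+\alpha^2\omega}{1-\alpha-\gamma}\Big)b.$$

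Since $\alpha\omega\le1/2$, the coefficient of $b$ is at most $1+2\gamma\omega+2\alpha\omega\le2\omega$. Also $J^\pi\le\omega$. By (10), $(1-\gamma)(J^\pi-J^*)\le\Lambda+2b$. Now apply (6), noting that $2b=\log|\mathcal A|/(\beta r_{max})$. ∎

## C Two Tools for the Lower Bounds

We specify an elementary instance by giving each cell a cost and a transition law. A state whose two actions lie in cells $c$ and $d$ is written $[c,d]$. There may be many copies of it, and transitions go to one designated copy. Note that $u([c,c])=x(c)$ for every $\beta$.

A *scheme* consists of:

- a finite set of cells $\mathcal C$, costs $\ell\in[0,1]^{\mathcal C}$ and a substochastic matrix $M$ on $\mathcal C$;
- a map $\sigma:\mathcal C\to\mathcal C$ with $\sigma(c)\le c$ for some ordering of $\mathcal C$;
- a number $\alpha_0\in(0,\alpha]$ with $\alpha_0+\gamma<1$.

Write $(\sigma x)(c):=x(\sigma(c))$. The *ideal map* and the *matrix* of the scheme are

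$$G^\circ(x):=\ell+\gamma Mx+\alpha_0(x-\sigma x)_+,\qquad A:=\gamma M+\alpha_0(I-\sigma).$$

The *gaps* of $x$ are the numbers $x(c)-x(\sigma(c))$ with $\sigma(c)\ne c$.

**Lemma 6.** *Fix a scheme and $\eta_0,g>0$. For each sufficiently large $\beta$ there is an elementary instance, containing the states $[c,c]$ and $[c,\sigma(c)]$, with the following properties on $\mathcal C$.*

*(i) For all $k$, $\|x_k\|\le B_0:=6/(1-\gamma-\alpha_0)$ and $\|x_{k+1}-G^\circ(x_k)\|\le\eta_0$.*

*(ii) The cost-to-go of a pair in cell $c$ does not depend on the policy, and is within $\eta_0$ of $((I-\gamma M)^{-1}\ell)(c)$.*

*(iii) If all costs of the scheme are below $1$ and $A$ has an eigenvalue of modulus above $1$, then $x_k$ has a gap below $g$ for infinitely many $k$.*

*Proof. Step 1: realizing the scheme.* A pair in cell $c$ costs $\ell(c)$ and moves to $[d,d]$ with probability $M(c,d)$. The remaining probability leads to a cost-free absorbing state with its own cell, on which $x_k=0$. This gives (ii).

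Number the cells $1,\dots,n$ so that $\sigma(c)\le c$, and let $N_c:=N^{n+1-c}$. If $\sigma(c)=c$, use $N_c$ copies of $[c,c]$. Otherwise use $\lceil N_c\alpha_0/\alpha\rceil$ copies of $[c,\sigma(c)]$ and $1+\lceil N_c(1-\alpha_0/\alpha)/2\rceil$ copies of $[c,c]$. Only $O(N_c/N)$ other pairs lie in $c$. So, as $N\to\infty$, $W(\cdot|c)$ gives weight $\alpha_0/\alpha$ to $[c,\sigma(c)]$ and the rest to $[c,c]$.

By (8), $x(c)-u([c,d])$ is within $b$ of $(x(c)-x(d))_+$. Thus

$$\|G(x)-G^\circ(x)\|\le\eta_1(1+\|x\|),$$

where $\eta_1\to0$ as $N,\beta\to\infty$. For large $\beta$, (9) gives $x_k\ge-1$. Then $X_k:=\max\{0,\max x_k\}$ satisfies

$$X_{k+1}\le1+\gamma X_k+\alpha_0(X_k+1)+\eta_1(X_k+2).$$

If $\eta_1\le(1-\gamma-\alpha_0)/2$, this gives $X_k\le B_0$. Decreasing $\eta_1$ further proves (i).

*Step 2: freeing the first iterate.* Under the hypotheses of (iii), we modify the instance using a small $\zeta>0$ and a vector $t\in[0,1]^{\mathcal C}$.

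- Replace $M$ by $M_\zeta:=(1-2\zeta)M+\zeta I$.
- With probability $\zeta$, let $c$ lead to $[\hat c,\hat c]$. The new cell $\hat c$ costs $t(c)$ and leads to the absorbing state.
- Change the cost of $c$ to $\ell(c)+\gamma\zeta(1-t(c))$.

For small $\zeta$ all costs lie in $[0,1]$, and the proofs of (i) and (ii) apply uniformly in $t$.

Since $x_k(\hat c)=t(c)$ for $k\ge1$, the iterates on $\mathcal C$ obey, from $k=1$ on, the map

$$G(x)=\ell+\gamma\zeta+\gamma M_\zeta x+\alpha(x-Wu).$$

This map does not depend on $t$. Meanwhile $x_1=\ell+\gamma\zeta(1-t)$ ranges over a cube with nonempty interior.

*Step 3: few orbits keep all gaps large.* Let $\mathcal U$ be the closed convex set on which all gaps are at least $g$. The Jacobian of $G$ is $\gamma M_\zeta+\alpha(I-W\boldsymbol\pi)$. On $\mathcal U$, the policy at $[c,\sigma(c)]$ selects $\sigma(c)$ with probability at least $1-e^{-\beta g}$. So the Jacobian tends to $A$ uniformly on $\mathcal U$ as $\zeta\to0$ and $N,\beta\to\infty$.

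Split $\mathbb R^{\mathcal C}=E^+\oplus E^-$ into the invariant subspaces of $A$ for the eigenvalues of modulus above $1$ and for the others. Choose norms $|\cdot|$ and numbers $\lambda_1>\lambda_2>1$ such that $|Ay|\ge\lambda_1|y|$ on $E^+$ and $|Ay|\le\lambda_2|y|$ on $E^-$. Give the sum the norm $\max\{|y^+|,|y^-|\}$. Take the parameters so that, on $\mathcal U$, the Jacobian is within $(\lambda_1-\lambda_2)/2$ of $A$ in the induced norm.

Let $x,x'\in\mathcal U$, and suppose that $y=x-x'$ satisfies $|y^-|\le|y^+|$. Then $z=G(x)-G(x')$ satisfies

$$|z^-|\le\tfrac12(\lambda_1+\lambda_2)|y^+|\le|z^+|.$$

Hence two orbits that stay in $\mathcal U$ and initially differ by a nonzero vector of $E^+$ separate geometrically. It follows that the closed set $Z$ of points whose orbits stay in $\mathcal U\cap\{\|x\|\le B_0\}$ has empty interior.

*Step 4: avoiding $Z$.* For a fixed policy, $\det(\gamma M_\zeta+\alpha(I-W\boldsymbol\pi))$ is a polynomial in $\zeta$. At $\zeta=1/2$ the matrix is $(\gamma/2)I+\alpha(I-W\boldsymbol\pi)$. This is strictly diagonally dominant because $W\boldsymbol\pi$ is stochastic, so the polynomial is nonzero. After fixing $N$, choose the small $\zeta$ to avoid its roots for the uniform policy and for all deterministic policies.

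Then $G$ is a local diffeomorphism on a dense open set. For $\beta=\infty$ this holds away from ties. For finite $\beta$ the Jacobian determinant is analytic and is nonzero at $x=0$. Therefore $G$ maps sets with nonempty interior to sets with nonempty interior.

Each closed set $G^{-k}(Z)$ thus has empty interior. By Baire's theorem, these sets do not cover the cube of Step 2. Choose $t$ with $x_1$ outside all of them. The orbit is bounded by $B_0$ and never enters $Z$, so it leaves $\mathcal U$ infinitely often. ∎

The second tool turns a large increase of $x_k(c)$ into a loss. To *attach a trap* to a state $[c,c]$, add two cells $e,f$, one state $[e,f]$, and $N$ copies each of $[e,e]$ and $[f,f]$. Cell $e$ costs $0$ and leads to $[c,c]$. Cell $f$ costs $1$ and leads to $[e,f]$. The iterates on the old cells are unchanged. With $\vartheta:=\alpha/(2N+1)$ and $\bar u_k:=u_k([e,f])$,

$$\begin{aligned}x_{k+1}(e)&=\gamma x_k(c)+\vartheta(x_k(e)-\bar u_k),\\x_{k+1}(f)&=1+\gamma\bar u_k+\vartheta(x_k(f)-\bar u_k).\end{aligned}\tag{11}$$

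**Lemma 7.** *Let $\vartheta\le(1-\gamma)/2$. Then $x_k(f)$ is bounded. If $x_k(c)$ is bounded, both $\vartheta$-terms in (11) tend to zero uniformly in $k$ as $N\to\infty$. If $x_k(e)-x_k(f)\ge g>0$ for infinitely many $k$, then*

$$\mathcal L\ge1-\omega\exp(-\beta g)-(1-\gamma)J^*([c,c]).$$

*Proof.* By (8) and (9),

$$\begin{aligned}x_{k+1}(f)&\le1+\gamma b+\vartheta\alpha\omega b+(\gamma+\vartheta)x_k(f),\\x_{k+1}(e)&\le\gamma x_k(c)+\vartheta\alpha\omega b+\vartheta x_k(e).\end{aligned}$$

Together with (9), these give bounds independent of $N$, which proves the first two claims.

At an iteration with margin $g$, the policy selects $e$ at $[e,f]$ with probability $\rho\le\exp(-\beta g)$. Its cost-to-go there is at least $(1-\rho)/(1-\gamma(1-\rho))\ge\omega(1-\omega\rho)$. The optimal cost-to-go is at most $J^*([c,c])$. Apply (6) at a pair in cell $f$. ∎

## D Proofs of the Lower Bounds

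### D.1 Necessity in Theorem 1(b), and Theorem 2(d)

Use a cell $c$ of cost $\eta$ leading to $[c,c]$, and a cell $o$ of cost $0$ leading to $[o,o]$. Add $N$ copies of $[c,o]$. Choose $N$ so that $w:=N/(N+2)$ satisfies $\gamma+\alpha w>1$.

Both cells give weight $w$ to $[c,o]$, so the softmax cancels in $d_k:=x_k(c)-x_k(o)$. For every $\beta$,

$$d_{k+1}=\eta+(\gamma+\alpha w)d_k.$$

Thus $d_k$ grows geometrically. Since $u$ is at most the mean over actions, $x_k(c)-u_k([c,o])\ge d_k/2$. By (4), the error at $[c,c]$ has magnitude at least $\alpha wd_k/2$. This proves necessity in Theorem 1(b).

Also $x_{k+1}(c)\ge\gamma x_k(c)+\alpha wd_k/2$, so $x_k(c)\to\infty$. Attach a trap to $[c,c]$ with $\vartheta\le(1-\gamma)/2$. Then $x_{k+1}(e)\ge\gamma x_k(c)-\vartheta b\to\infty$, while $x_k(f)$ is bounded. Lemma 7 applies with every $g$, and $J^*([c,c])=\eta\omega$. Hence $\mathcal L\ge1-\eta$. The instance does not depend on $\beta$. ∎

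### D.2 Necessity in Theorem 1(a)

Choose $\alpha_0\le\alpha$ with $(1-\gamma)/2<\alpha_0<1-\gamma$. For odd $n$, take the scheme on $\{0,\dots,n\}$ with ideal map

$$\begin{aligned}G^\circ(x)(0)&=\ell(0)+\gamma x(n),\\G^\circ(x)(i)&=\ell(i)+\gamma x(i)+\alpha_0(x(i)-x(i-1))_+,\qquad i\ge1.\end{aligned}$$

Set $\ell(0):=(1-\gamma)/2-\gamma nh$ and $\ell(i):=(1-\gamma)(1/2+ih)-\alpha_0h$. For small $h>0$ these lie in $(0,1)$. The point $x^*(i):=1/2+ih$ is fixed, and all its gaps equal $h$.

This fixed point is unique. The equation

$$(1-\gamma)x(i)-\alpha_0(x(i)-x(i-1))_+=\ell(i)$$

has a left side that is strictly increasing in $x(i)$ and nondecreasing in $x(i-1)$. So it determines $x(i)$ as a nonincreasing function of $x(i-1)$. As $n$ is odd, $x(n)$ is nonincreasing in $x(0)$. Hence $x(0)=\ell(0)+\gamma x(n)$ has only one solution.

Every root $\lambda$ of

$$\chi(\lambda):=\lambda(\lambda-\gamma-\alpha_0)^n+\gamma\alpha_0^n$$

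is an eigenvalue of $A$, with eigenvector $i\mapsto(-\alpha_0/(\lambda-\gamma-\alpha_0))^i$. Fix $\lambda_0\in(1,\gamma+2\alpha_0)$. If all $n+1$ roots $\lambda_j$ lay in the closed unit disk, then

$$\frac{\chi'(\lambda_0)}{\chi(\lambda_0)}=\sum_j\operatorname{Re}\frac1{\lambda_0-\lambda_j}\ge\frac{n+1}{\lambda_0+1}.$$

But $0<\lambda_0-\gamma-\alpha_0<\alpha_0$ and $\chi(\lambda_0)\ge\gamma\alpha_0^n$, so the left side tends to zero as $n\to\infty$. We may therefore fix an odd $n$ for which $A$ has an eigenvalue of modulus above $1$.

By compactness and uniqueness, there is $\eta_0>0$ such that $\|x\|\le B_0$ and $\|x-G^\circ(x)\|\le\eta_0$ imply $\|x-x^*\|\le h/8$. Apply Lemma 6 with this $\eta_0$ and $g=h/2$. If $x_k$ converged, then by (i) every gap of the limit would be at least $3h/4$, contradicting (iii).

This covers all sufficiently large $\beta$. Rescaling the rewards covers the rest. ∎

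### D.3 Proof of Theorem 2(b)

We may assume $\alpha>0$, since $\Lambda(0,\gamma)=0$. Then $1<\mathbb EY<\infty$. So there are $\tau\ge1$ and a sequence with

$$q_t=0\ \ (t<\tau-1),\qquad q_{\tau-1}\in[0,1],\qquad q_t=1\ \ (t\ge\tau),\qquad\mathbb E[Yq_T]=1.$$

For this sequence both inequalities in (10) are equalities, because $\lambda Y=1$ when $T=\tau-1$. Hence $1-\mathbb Eq_T\ge\Lambda$.

Take the following scheme with $\alpha_0=\alpha$.

- A cell $z$ has cost $0$, a zero row in $M$, and $\sigma(z)=z$.
- For $0\le t\le\tau$, a cell $e_t$ has cost $q_t$, leads to $e_{\min\{t+1,\tau\}}$, and has $\sigma(e_t)=z$.
- A cell $f$ has cost $1-\eta$, leads to itself, and has $\sigma(f)=e_0$.

Lemma 6(i) gives $|x_k(z)|\le\eta_0$, and therefore

$$x_{k+1}(e_t)\ge q_t+\gamma x_k(e_{\min\{t+1,\tau\}})+\alpha x_k(e_t)-2\eta_0.$$

The right side is a monotone affine contraction. Comparing with its fixed point, for small $\eta_0\le\eta/2$,

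$$\liminf_kx_k(e_0)\ge\omega\mathbb E[Yq_T]-\frac{2\eta_0}{1-\alpha-\gamma}\ge(1-\eta/4)\omega.$$

Consequently $X:=\limsup_kx_k(f)$ satisfies

$$(1-\gamma)X-\alpha\big(X-(1-\eta/4)\omega\big)_+\le1-\eta/2.$$

The left side is strictly increasing in $X$, so $X\le(1-\eta/2)\omega$.

For large $k$, the policy at $[f,e_0]$ thus selects $f$ with probability at least $1-\exp(-\beta\eta\omega/5)$. By Lemma 6(ii), the true cost-to-go of $f$ minus that of $e_0$ is at least

$$\omega(1-\eta-\mathbb Eq_T)-2\eta_0\ge\omega(\Lambda-2\eta).$$

Add one state, with its own cell, that leads to $[f,e_0]$. This changes no other iterate. By (6), $\mathcal L\ge\Lambda-3\eta$ for large $\beta$. Replace $\eta$ by $\eta/3$. ∎

### D.4 Proof of Theorem 2(c)

We may assume $\xi<1$. By enlarging $C_\xi$, we may also assume that $h:=1-\gamma$ is smaller than any prescribed positive function of $\xi$.

Choose $p\in(0,1)$ and an integer $L$ with $\xi(1+p)\cos(\pi/L)>1$. Put $D:=2+(6L+4)/(1-p)$ and $\alpha_0:=\xi h$. We require $\gamma\ge0.9$, $\gamma^L\ge(1+p)/2$ and $Dh<1$. The scheme has coordinates $y_j,z_j$, with $j$ taken modulo $2L$, and ideal map

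$$y_j\mapsto Dh+\gamma y_{j-1}+\alpha_0(y_j-z_j)_+,\qquad z_j\mapsto\gamma p\,y_{j-1+L}.$$

*The matrix is unstable.* Let $w:=e^{i\pi/L}$. The vectors with $y_j$ and $z_j$ both proportional to $w^{-j}$ form an invariant plane of $A$. On it, the eigenvalues solve

$$\lambda^2-(\gamma w+\alpha_0)\lambda-\alpha_0\gamma pw=0.$$

At $h=0$, $\lambda=w$ is a simple root. Implicit differentiation gives $d\lambda/dh=-w+\xi(1+p)$ there. Hence

$$|\lambda|=1+h\big(\xi(1+p)\cos(\pi/L)-1\big)+O(h^2),$$

which exceeds $1$ for small $h$.

*Some coordinate rises quickly infinitely often.* Apply Lemma 6 with $\eta_0=h$ and $g=1$, and write $y_j^k,z_j^k$ for the iterates. By (i),

$$y_j^{k+1}\ge\gamma y_{j-1}^k+(D-1)h.$$

So $y_j^k\ge0$ always, and $y_j^k\ge D-2$ for large $k$. Also

$$z_j^{k+1}\le\gamma p\,y_{j-1+L}^k+h\le p\,y_{j+L}^{k+1}+1.$$

Suppose that $y_j^{k+1}\le y_j^k+3$ for all $j$ and all large $k$. Then $y_j^k\ge\gamma y_{j-1}^k-3$. Going halfway around the ring gives $y_j^k\ge\gamma^Ly_{j+L}^k-3L$. Therefore, for all $j$ and all large $k$,

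$$y_j^k-z_j^k\ge(\gamma^L-p)(D-2)-3L-1\ge1.$$

This contradicts (iii). So some $j$ satisfies $y_j^{k+1}>y_j^k+3$ for infinitely many $k$.

*The trap is selected.* Attach a trap to the state $[c,c]$ of that coordinate. Take $\beta$ so large that $b\le0.1$ and $e^{-\beta}\le h^2$. Take the trap so large that the $\vartheta$-terms in (11) have magnitude at most $0.1$. At each of the above $k$,

$$x_{k+2}(e)\ge\gamma y_j^k+2.6,\qquad x_{k+2}(f)\le1+\gamma(\gamma y_j^k+0.2)+0.1\le\gamma y_j^k+1.3.$$

By Lemma 6(ii), $J^*([c,c])\le D+1$. Lemma 7 with $g=1$ gives $\mathcal L\ge1-(D+2)h$. ∎

### D.5 Proof of Corollary 3

The exact values follow from Theorem 2(a), (b) and (d). The limit for $\xi>1/2$ follows from (c), and the case $\xi=0$ is immediate.

For $0<\xi\le1/2$, put $s=\tau(1-\gamma)$. As $\gamma\to1$, the bracket in (5) converges uniformly on $s\ge0$ to

$$1-e^{-\xi s}+\frac{\xi}{1-\xi}e^{-s},$$

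and the mesh of admissible values of $s$ tends to zero. The limit is minimized when $e^{-(1-\xi)s}=1-\xi$, where it equals $1-(1-\xi)^{1/(1-\xi)}$. ∎

## E Proofs of the On-Policy Results

### E.1 The Bound in Theorem 4(a)

Write $\boldsymbol\Pi_\Psi$ for the projection under the stationary distribution of the policy of $\Psi$. Every such projection fixes $\Psi^\circ$, so

$$\boldsymbol\Pi_\Psi\boldsymbol F\Psi-\Psi^\circ=\boldsymbol\Pi_\Psi(\boldsymbol F\Psi-\boldsymbol F\Psi^\circ).$$

Let $\pi$ and $\nu$ be the policy and stationary distribution at $\Psi^\circ$. The Jacobian on $\mathcal F$ is then $\boldsymbol\Pi_\nu\big(\gamma\boldsymbol P\boldsymbol\pi+\alpha(I-\boldsymbol\pi)\big)$.

In $L^2(\nu)$, the operator $\boldsymbol\pi$ is the orthogonal projection onto functions of the state. Jensen's inequality and stationarity give $\|\boldsymbol PV\|_\nu\le\|V\|_\nu$.

Let $\psi$ be a complex eigenvector with eigenvalue $\lambda$ and $\|\psi\|_\nu=1$. Put $\mu:=\|\boldsymbol\pi\psi\|_\nu\in[0,1]$. Then

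$$|\lambda|=\big|\gamma\langle\boldsymbol P\boldsymbol\pi\psi,\psi\rangle_\nu+\alpha\langle\psi-\boldsymbol\pi\psi,\psi\rangle_\nu\big|\le\gamma\mu+\alpha(1-\mu^2)\le\kappa.\qquad∎$$

### E.2 Proof of Theorem 4(b)

In the variable $X=\beta\Psi$, the update is

$$\Phi_\beta(X)=\boldsymbol\Pi^X\big[\beta r+\gamma\boldsymbol P\boldsymbol m_1X+\alpha(X-\boldsymbol m_1X)\big],$$

where the projection $\boldsymbol\Pi^X$ depends only on $X$. This map is smooth in $(\beta,X)$, including at $\beta=0$, and $\Phi_0(0)=0$.

By E.1, applied with zero rewards and inverse temperature $1$, the Jacobian of $\Phi_0$ at $0$ has spectral radius at most $\kappa<1$. Fix $\kappa'\in(\kappa,1)$, and choose a norm $|\cdot|$ in which that Jacobian has norm below $\kappa'$. By continuity, there is a closed ball around $0$ on which $\Phi_\beta$ is a $\kappa'$-contraction for all small $\beta$.

We have $\Phi_\beta(0)=\beta\boldsymbol\Pi^0r$. So for small $\beta$ the ball is invariant and contains $\beta\Psi_0$. The iterates therefore converge geometrically, and

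$$|\Psi_k|\le|\Psi_0|+\frac{|\boldsymbol\Pi^0r|}{1-\kappa'}.$$

Finally, $\|\varepsilon_k\|\le\|\Psi_{k+1}\|+r_{max}+3\|\Psi_k\|$. ∎

### E.3 Sharpness in Theorem 4(a), and Theorem 5

*The example.* Fix a rational $\mu\in(0,1)$, and put $p:=(1+\mu)/2$ and $\bar p:=1-p$. There are two states, $+$ and $-$. A fraction $p$ of the actions keep the state, and the others switch it. Entering $\pm$ pays $\pm R$. Pairs are aggregated by their next state, which is lossless.

Let $\theta_\pm$ be the two values of $\Psi$, let $v:=\boldsymbol m_\beta\Psi$, and put $y:=\beta(\theta_--\theta_+)$. Write $\pi(s'|s)$ for the probability of moving from $s$ to $s'$. Direct calculation gives

$$\beta(v(-)-v(+))=H(y):=\log\frac{pe^y+\bar p}{\bar pe^y+p},$$

$$\pi(-|-)-\pi(-|+)=H'(y)=\frac{\mu}{1+(1-\mu^2)\sinh^2(y/2)}.$$

So $H$ is odd and increasing, with $H'\le H'(0)=\mu$.

A stationary two-state chain is reversible. Hence the weight of state $s$ in the cell with next state $s'$ is $\pi(s|s')$. Subtracting the updates of the two cells gives the exact recursion

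$$y_{k+1}=-2\beta R+\alpha y_k+\big(\gamma-\alpha H'(y_k)\big)H(y_k).\tag{12}$$

*Sharpness in Theorem 4(a).* For $R=0$, $\Psi^\circ=0$ is a fixed point of $\boldsymbol F$. By (12), the Jacobian there has the eigenvalue

$$\lambda:=\gamma\mu+\alpha(1-\mu^2).$$

Its supremum over rational $\mu\in(0,1)$ is $\kappa$.

*Setup for Theorem 5.* Let $R=r_{max}$ and $\alpha>\alpha^*$. Then $\gamma/(2\alpha)<1$. Choose $\mu$ near $\gamma/(2\alpha)$, so that $\lambda>1$ and $\gamma-\alpha\mu>0$. The function

$$\phi(y):=\alpha y+(\gamma-\alpha\mu)H(y)$$

is increasing, with $\phi'(0)=\lambda$. Put $\rho:=(\lambda-1)/2$, and fix $\bar y>0$ such that $\phi(y)\ge(1+\rho)y$ on $[0,\bar y]$. None of these choices depends on $\beta$ or $R$.

*Part (a).* If $y_k\le0$, then (12) gives $-y_{k+1}\ge2\beta R+\phi(-y_k)$. Starting from $y_0=0$, the sequence $-y_k$ therefore reaches $[\bar y,\infty)$ and stays there.

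Each cell contains pairs from both states. By (4), their errors differ by $\alpha|H(y_k)|/\beta$. Hence $\|\varepsilon_k\|\ge\alpha H(\bar y)/(2\beta)$ for large $k$.

*Part (b).* Start from $\theta_+=0$ and $\theta_-=4R/\rho$, and let $\beta\le\beta_0:=\rho\bar y/(4R)$. Then $0<y_0\le\bar y$ and $2\beta R=\rho y_0/2$. For $y_k\ge0$, (12) gives

$$y_{k+1}\ge\phi(y_k)-\rho y_0/2.$$

If $y_k\in[y_0,\bar y]$, this is at least $(1+\rho/2)y_k$. If $y_k\ge\bar y$, it is at least $\bar y$. Thus $y_k\ge\bar y$ for all large $k$.

From then on, at both states, the probability of entering $-$ exceeds that under the uniform policy by at least some $c_1>0$ depending only on $\mu$ and $\bar y$. Under the uniform policy, the Q-value of entering $+$ exceeds that of entering $-$ by $2R/(1-\gamma\mu)\ge2R$. Therefore

$$V^{\pi_k}-V^{\mathrm{uniform}}=(I-\gamma\boldsymbol\pi_k\boldsymbol P)^{-1}\big(\boldsymbol\pi_kQ^{\mathrm{uniform}}-V^{\mathrm{uniform}}\big)\le-2c_1V_{max}.$$

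Take $c_0:=\min\{2c_1,\alpha H(\bar y)/2\}$ and $C:=4/\rho$.

Finally, let $\alpha=1$. Then $\phi(y)-y$ is increasing, so $y_{k+1}-y_k\ge\rho\bar y/2$ once $y_k\ge\bar y$. Hence $y_k\to\infty$. The limiting policy always enters $-$ and has value $-V_{max}$, whereas $V^*=V_{max}$. So $\mathcal L=1$. ∎
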